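# A Noise Floor for Rényi Group Privacy: Minimax Bounds for Subsampled Mean Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subsampled mechanisms such as DP-SGD repeatedly estimate the mean of $n$ vectors in the $d$-dimensional unit ball from a batch of about $b=qn$ of them. Jiang, Luo, Yang, and Xiao bounded the $(m,\alpha,\tau)$-Rényi group privacy (RGP) of such mechanisms for Poisson sampling and several standard noise distributions. We ask how much can be gained by changing the analysis, the noise, and the sampling scheme all at once.

For $q\le 1/2$, $2\le\alpha\le d$ and $\tau\le1$, we prove an error lower bound for every mechanism that reads $b$ records per round, including adaptive and biased ones. With $L=\log(e+1/q)$, the bound is tight up to an absolute constant whenever $\alpha m\ge L$ and $b\ge L^2$. Besides the sampling error and the usual cost of privacy, it contains a *noise floor*. When $d\ge\alpha mL$, the floor corresponds to a noise multiplier of $\sqrt{\alpha m/L}$, even if a batch contains only one group member on average, and the subsampled Gaussian mechanism is optimal in the tight range. In lower dimension the floor is smaller, and noise with exponential tails attains it. As a consequence, at equal batch size, RGP can force nearly $\sqrt m$ times the error of approximate group privacy.

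## 1 INTRODUCTION

Group privacy asks that the output of a mechanism change little when any $m$ records change. Jiang, Luo, Yang, and Xiao [12] study its Rényi version for mechanisms that run on a Poisson sample of rate $q$. Their analysis starts from the fact that only about $qm$ members of a group enter the sample. This suggests that noise on the scale of $qm$ might be enough. They obtain closed-form guarantees and compare them with lower bounds computed for the same noise distribution and the same sampler. Ganesh [9] and Schuchardt et al. [16] give exact numerical accounting for the subsampled Gaussian mechanism.

These results describe the privacy of particular mechanisms. They leave open whether a different mechanism with the same batch size could be much more accurate. It might use heavier-tailed noise, correlate its batches across rounds, choose the next record after inspecting earlier ones, or distort its answer when a batch looks unusual.

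**Main observation.** A Rényi guarantee also constrains the rare event that many group members are sampled together. Sampling $k$ planted copies of a vector has probability about $q^k$, so the mechanism may leak only about $k\log(1/q)$ nats about that vector on this event. However, the mechanism cannot recognize the event as rare. The same batch is typical for another dataset, in which the vector has $k/q$ copies, and on that dataset the mechanism must be accurate. In high dimension, noise multiplier $\sigma$ forces a leakage of about $k^2/\sigma^2$ nats. The argument can be pushed to $k\approx\alpha m$, which gives $\sigma^2\gtrsim\alpha m/\log(1/q)$.

**Our contributions.** We consider $T$ rounds of mean estimation, with $q\le1/2$, $2\le\alpha\le d$ and $\tau\le1$.

1. We prove a lower bound for all mechanisms that read $b$ records per round (Theorem 3.1).
2. We match it up to an absolute constant when $\alpha m\ge L$ and $b\ge L^2$ (Theorem 3.2 and Corollary 3.1). The mechanism uses Poisson sampling and noise with a Gaussian center and exponential tails.
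3. We compare the optimum with the calibration in [12], and we separate RGP from approximate group privacy by a factor of nearly $\sqrt m$ (Section 4).

In the tight range, with $d\ge\alpha mL$, the smallest achievable root-mean-square error is

$$
\Theta\left(\min\left\{1,\ \frac1{\sqrt b}+\frac mn\sqrt{\frac{\alpha dT}{\tau}}+\frac1b\sqrt{\frac{\alpha md}{L}}\right\}\right).
$$

The first two terms are the familiar costs of sampling and of privacy. The third arises only from their combination. Our main result is that no mechanism avoids it.

## 2 PRELIMINARIES

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The symbols $c$, $C$, $\lesssim$ and $\gtrsim$ refer to positive absolute constants.

### 2.1 Group Privacy

A dataset is $D=(x_1,\dots,x_n)$. Each record $x_i=(x_i^1,\dots,x_i^T)$ holds one vector in the unit ball of $\mathbb R^d$ for each round. In DP-SGD [1], these are the clipped gradients. Two datasets are *$m$-neighboring* if they differ in at most $m$ records, where $1\le m\le n$. This is the bounded model of [12].

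**Definition 2.1** (RGP [12, 14]). *Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$. A mechanism $\mathcal M$ is $(m,\alpha,\tau)$-RGP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\tau$ for all $m$-neighboring $D,D'$.*

The following consequence of the variational formula for Rényi divergence [8] extends the guarantee to larger groups.

**Lemma 2.1.** *Let $\mathcal M$ be $(m,\alpha,\tau)$-RGP with $\alpha\ge2$. Let $D,D'$ be jointly random datasets that always differ in at most $jm$ records, where $j\in\mathbb N$. Let $P,Q$ be the laws of $\mathcal M(D),\mathcal M(D')$. Then every distribution $W$ satisfies*

$$\mathrm{KL}(W\|Q)\le e^{2j/\alpha}\big(\mathrm{KL}(W\|P)+j\tau\big).$$

*Proof.* Pass from $D$ to $D'$ in $j$ steps of at most $m$ replacements each, and let $P=P_0,\dots,P_j=Q$ be the output laws. Joint convexity of $\int P^\alpha Q^{1-\alpha}$ gives $D_\alpha(P_{i-1}\|P_i)\le\tau$. By the Donsker–Varadhan inequality,

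$$(\alpha-1)\,\mathbb E_W\log\frac{dP_{i-1}}{dP_i}\le \mathrm{KL}(W\|P_{i-1})+(\alpha-1)\tau .$$

Hence $\mathrm{KL}(W\|P_i)\le\frac{\alpha}{\alpha-1}\mathrm{KL}(W\|P_{i-1})+\tau$. Iterate, and use $\frac\alpha{\alpha-1}\le e^{2/\alpha}$. □

### 2.2 Mechanisms That Read a Batch

In round $t$, a mechanism requests some of the vectors $x_1^t,\dots,x_n^t$ and then releases $Y_t\in\mathbb R^d$. Each request may depend on the mechanism's coins and on everything read so far. Privacy is required of the transcript $(Y_1,\dots,Y_T)$. The error is defined by

$$\mathrm{err}(\mathcal M)^2=\sup_D\max_t\ \mathbb E\Big\|Y_t-\frac1n\sum_{i=1}^n x_i^t\Big\|^2 .$$

**Definition 2.2** ($b$-batch mechanism). *A mechanism is $b$-batch if, for each $t$, there is an event $\mathcal E_t$ that depends only on its coins, has probability at least $1/2$, and on which round $t$ makes at most $b$ requests on every input.*

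This class includes fixed-size sampling, shuffling, and adaptive selection. It includes Poisson sampling at rate $b/n$, because $\mathrm{Bin}(n,b/n)$ has median $b$ [13]. It does not include importance samplers that inspect every record before choosing the batch.

**Lemma 2.2.** *For a one-round $b$-batch mechanism $\mathcal M$ with $b\le n$, there is a randomized map $\mathcal A$ on $b$-tuples with the following property. For every exchangeable random dataset $D$, the law of $\mathcal M(D)$ given $\mathcal E_1$ is the law of $\mathcal A(x_1,\dots,x_b)$.*

*Proof.* Let $\mathcal A(z_1,\dots,z_b)$ run $\mathcal M$ with coins conditioned on $\mathcal E_1$, answering the $s$-th distinct request with $z_s$. Permuting $D$ uniformly at random does not change its law. After this permutation, each new request returns a uniformly random unread record, whichever position is requested. □

## 3 MAIN RESULTS

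Section 3.1 states the lower bound, Section 3.2 proves it, and Section 3.3 gives a matching mechanism. Throughout, we write

$$q=\frac bn,\qquad M=\alpha m,\qquad L=\log\Big(e+\frac1q\Big),\qquad \Lambda=\log\Big(e+\frac{\min\{M,d\}}{qM}\Big).$$

Thus $1\le\Lambda\le L$, and $\Lambda=L$ when $d\ge M$. The two relevant noise multipliers are

$$\sigma_{\rm full}=qm\sqrt{\frac{\alpha T}{\tau}},\qquad \sigma_{\rm floor}=\min\left\{\sqrt{\frac M\Lambda},\ \frac{\sqrt d}{\Lambda}\right\}.$$

### 3.1 General Lower Bound

**Theorem 3.1.** *Let $1\le b\le n/2$, $2\le\alpha\le d$ and $0<\tau\le1$. Every $b$-batch mechanism that is $(m,\alpha,\tau)$-RGP satisfies*

$$\mathrm{err}(\mathcal M)\ \ge\ c\,\min\left\{1,\ \frac1{\sqrt b}+\frac{\sqrt d}{b}\big(\sigma_{\rm full}+\sigma_{\rm floor}\big)\right\}.$$

The theorem makes no assumption about the noise, and the estimates may be biased. The vectors in its hard instances are fixed before the first round.

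### 3.2 Proof of the General Lower Bound

We use a form of the fingerprinting argument [4, 5], stated in terms of mutual information. Its proof is in Appendix A.1.

**Lemma 3.1.** *Let $0<w\le1/128$, $0<h\le d/6400$, and $r=\lfloor\min\{1/(2w),\,d/(100h)\}\rfloor$. Draw $p$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Given $p$, draw $v_1,\dots,v_r\in\{\pm d^{-1/2}\}^d$ with all coordinates independent and $\mathbb E[v_i\mid p]=p$. Suppose that $Y$ depends on $p$ only through $v=(v_1,\dots,v_r)$, and that $I(v_i;Y\mid p,v_{-i})\le h$ for all $i$. Then*

$$\Big(\mathbb E\Big\|Y-w\sum_{i=1}^r v_i\Big\|^2\Big)^{1/2}\ge\frac1{40}\min\Big\{1,\ w\sqrt{d/h}\Big\}.$$

To bound the information, we use the standard inequality

$$I(v_i;Y\mid p,v_{-i})\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid v)\,\|\,Q\big),\tag{1}$$

which holds for any distribution $Q$ that depends only on $v_{-i}$.

It suffices to prove each of the three terms of Theorem 3.1 separately, capped at $1$. For the sampling term and the floor we use only $Y_1$ and set the vectors of later rounds to zero.

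**The sampling term.** Draw $\theta$ uniformly from $[-1,1]$, and let the records be independent draws from $\{\pm e_1\}$ with mean $\theta e_1$. Condition on $\mathcal E_1$ and pad the requests to exactly $b$. The expected posterior variance of $\theta$ after $b$ observations is $2/(3(b+2))$. At least half of the records are unread, so the posterior variance of the dataset mean is at least a quarter of that of $\theta$. Therefore $\mathrm{err}^2\ge1/(12(b+2))$, and

$$\mathrm{err}\ge\frac1{6\sqrt b}.\tag{2}$$

From now on we may assume $b\ge128$, since otherwise (2) proves the theorem.

**The full-data term.** The target is $\frac mn\sqrt{\alpha dT/\tau}$. Let $j=\lceil10^{-6}\alpha\rceil$ and $h=8j\tau$.

Suppose first that $h>dT/6400$. If $j\ge2$, then $j\le2\cdot10^{-6}d$, which contradicts this supposition. So $j=1$, $\alpha\le10^6$ and $dT/\tau<51200$, and the target is $O(m/n)$. Compare the zero dataset with one that has $m$ copies of $e_1$ in the first round. The output laws have KL divergence at most $1$, and hence total variation at most $1/\sqrt2$. Le Cam's two-point bound gives $\mathrm{err}\gtrsim m/n$.

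Otherwise, apply Lemma 3.1 in dimension $dT$ with $w=J/n$, where $J=\min\{jm,\lfloor n/128\rfloor\}$. Split each $\sqrt T\,v_i$ into $T$ unit vectors to form a record. The dataset contains $J$ copies of each such record, and zeros elsewhere. The vector $Y=(Y_1,\dots,Y_T)/\sqrt T$ estimates $w\sum_i v_i$ with root-mean-square error at most $\mathrm{err}$.

Let $Q$ be the law of $Y$ when the copies of record $i$ are replaced by zeros. Lemma 2.1 with $W=P$, together with (1), bounds the information by $e^2j\tau\le h$. Hence

$$\mathrm{err}\ge\frac1{40}\min\Big\{1,\ \frac Jn\sqrt{dT/h}\Big\}.$$

If $J=jm$, this gives the target. Otherwise $J/n\ge1/256$ and $\sqrt{dT/h}\ge80$, so the bound is a positive constant.

**The noise floor.** Let $\mathcal A$ be the map of Lemma 2.2. Fix a real number $k$ with $1\le k\le\min\{M,b/128\}$, put $w=k/b$, and let $r\le1/(2w)$. Draw $p,v_1,\dots,v_r$ as in Lemma 3.1, and put $v_0=0$.

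Give each of the $n$ positions an independent label. The label equals $i$ with probability $w$ for each $i\in\{1,\dots,r\}$, and equals $0$ otherwise. A position with label $i$ holds $v_i$. Let $Y=\mathcal A(x_1,\dots,x_b)$.

Conditioning on $\mathcal E_1$ at most doubles the mean squared error. The dataset mean is within $n^{-1/2}$ of $w\sum_i v_i$ in root mean square. By (2),

$$\Big(\mathbb E\Big\|Y-w\sum_iv_i\Big\|^2\Big)^{1/2}\le\sqrt2\,\mathrm{err}+n^{-1/2}\le8\,\mathrm{err}.\tag{3}$$

Each $v_i$ has about $k/q$ copies in this dataset, which may be far more than $m$. The next lemma, the main step of the proof, shows that $v_i$ is protected nonetheless.

**Lemma 3.2** (Planting). *There is an absolute constant $C_1$ such that, for all $i\ge1$ and all real $\mu$ with $0<\mu\le\min\{M,n/2\}$,*

$$I(v_i;Y\mid p,v_{-i})\le C_1\left(k\log\Big(e+\frac k{q\mu}\Big)+q\mu+\frac\mu m\right).$$

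*Proof.* Fix $v$. Let $K\sim\mathrm{Bin}(b,w)$ count the labels equal to $i$ among the first $b$ positions, and let $W_\kappa$ be the law of $Y$ given $K=\kappa$.

Let $D^0$ be a dataset whose labels are independent and conditioned to differ from $i$. Let $Q$ be the law of $\mathcal M(D^0)$, which does not depend on $v_i$. By (1) and convexity, it suffices to bound $\mathbb E\,\mathrm{KL}(W_K\|Q)$.

Fix $\kappa\in\{0,\dots,b\}$. Mark each position independently with probability $\pi=\mu/n\le1/2$, and overwrite the marked entries of $D^0$ with $v_i$. Let $D^\kappa$ be the result, conditioned on there being at most $\kappa+2\mu$ marks. It is exchangeable and differs from $D^0$ in at most $\kappa+2\mu$ records. The conditioning does not affect the law of $D^0$. Let $P_\kappa$ be the law of $\mathcal M(D^\kappa)$.

Let $\mathcal F$ be the event that exactly $\kappa$ marks fall among the first $b$ positions and at most $2\mu$ fall elsewhere. By Markov's inequality, and with the convention $0^0=1$,

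$$\Pr[\mathcal F]\ge\frac12\binom b\kappa\pi^\kappa(1-\pi)^{b-\kappa}\ge\frac12\Big(\frac{q\mu}{\kappa}\Big)^{\kappa}e^{-2q\mu}.$$

The event $\mathcal F$ implies the event on which we conditioned, so conditioning can only increase its probability. Given $\mathcal F$, the first $b$ entries have exactly the law of the original batch given $K=\kappa$.

Apply Lemma 2.2 to the exchangeable dataset $D^\kappa$ and then restrict to $\mathcal F$. This gives $P_\kappa\ge\frac12\Pr[\mathcal F]\,W_\kappa$ as measures, so

$$\mathrm{KL}(W_\kappa\|P_\kappa)\le\log4+\kappa\log\frac{\kappa}{q\mu}+2q\mu .$$

Now apply Lemma 2.1 with $j=\lceil(\kappa+2\mu)/m\rceil$. Since $\mu\le M$ and $\tau\le1$,

$$\mathrm{KL}(W_\kappa\|Q)\le e^{5+2\kappa/M}\Big(3+2q\mu+\frac{2\mu}m+\kappa+\kappa\log\frac\kappa{q\mu}\Big).$$

Put $\ell=\log(e+k/(q\mu))$ and $B=k\ell+q\mu+\mu/m$. We have $\kappa\log(\kappa/(q\mu))\le\kappa\ell+\kappa^2/k$. So the expression in parentheses is at most $3(1+\kappa/k)^2B\le3e^{2\kappa/k}B$. As $k\le M$, we obtain

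$$\mathrm{KL}(W_\kappa\|Q)\le3e^5e^{4\kappa/k}B.$$

Finally, $\mathbb Ee^{4K/k}\le\exp(k(e^{4/k}-1))\le\exp(e^4-1)$, because $k\ge1$. □

It remains to choose $k$ and $\mu$. Let $k_*=\min\{M,d/\Lambda\}$, so that $\sigma_{\rm floor}^2=k_*/\Lambda$. Fix an absolute constant $\varepsilon\in(0,1/2]$ such that $C_1\varepsilon(3+\log(1/\varepsilon))\le1/6400$.

If $d<\Lambda/\varepsilon$, then $\sqrt d\,\sigma_{\rm floor}/b\le1/(\varepsilon b)$, and (2) suffices. Otherwise set

$$k_0=\max\{1,\varepsilon k_*\},\qquad k=\min\{k_0,\,b/128\},\qquad\mu=\min\{\varepsilon M,\,k/q\}.$$

These values are admissible, and they satisfy:

- $q\mu\le k\le k_0\le\min\{M,d\}$ and $k_0\Lambda\le\varepsilon d$;
- $\log(e+k/(q\mu))\le\Lambda+\log(1/\varepsilon)$, since $k/(q\mu)=\max\{1,k/(\varepsilon qM)\}$;
- $\mu/m\le\varepsilon\alpha\le\varepsilon\min\{M,d\}\le k_0\Lambda$.

Lemma 3.2 therefore bounds the information by

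$$h=C_1\big(3+\log(1/\varepsilon)\big)k_0\Lambda\le d/6400 .$$

Choose $r$ as in Lemma 3.1. That lemma and (3) give $\mathrm{err}\gtrsim\min\{1,\frac kb\sqrt{d/h}\}$.

If $k=b/128$, this is a positive constant. If $k=k_0$, then

$$\frac kb\sqrt{\frac dh}\ \gtrsim\ \frac1b\sqrt{\frac{dk_0}{\Lambda}}\ \gtrsim\ \frac{\sqrt d}b\,\sigma_{\rm floor}.$$

This completes the proof of Theorem 3.1. □

### 3.3 Tightness of the General Lower Bound

Let $R$ be the density on $\mathbb R^d$ proportional to $e^{-V}$, where

$$V(z)=\begin{cases}\|z\|^2/(2\sigma^2),&\|z\|\le\sigma\sqrt d,\\[2pt] \sqrt d\,\|z\|/\sigma-d/2,&\|z\|>\sigma\sqrt d.\end{cases}$$

The gradient $\nabla V(z)$ is $\sigma^{-2}$ times the projection of $z$ onto the ball of radius $\sigma\sqrt d$. It is therefore $\sigma^{-2}$-Lipschitz and has norm at most $\sqrt d/\sigma$.

In each round, the mechanism draws a fresh Poisson sample $S_t$ of rate $q$ and fresh noise $Z_t\sim R$. It releases

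$$Y_t=\frac1b\Big(\sum_{i\in S_t}x_i^t+Z_t\Big).\tag{4}$$

**Theorem 3.2.** *Let $\alpha\ge2$, $\tau>0$ and $1\le b\le n/2$. For a suitable absolute constant $C$ and $\sigma=C(1+\sigma_{\rm full}+\sigma_{\rm floor})$, mechanism (4) is $(m,\alpha,\tau)$-RGP and has*

$$\mathrm{err}^2\le\frac1b+\frac{6d\sigma^2}{b^2}.$$

*The privacy guarantee also holds when each record's vector depends on earlier outputs.*

*Proof.* The estimate is unbiased and its sampling variance is at most $1/b$. Appendix A.2 shows that $\mathbb E\|Z_t\|^2\le6d\sigma^2$, which proves the error bound.

For privacy, put $\nu=qm/\sigma$. By composition [14], it suffices to show that one round has Rényi divergence $O(\alpha\nu^2)$.

Fix $m$ positions that contain all differences between two datasets. The other records add the same independent random vector under both datasets, so we may discard them. Each output law then has the form $P(z)=\mathbb E\,R(z-u)$. Here $u=\sum_{i=1}^m\xi_ix_i$, the $\xi_i$ are independent Bernoulli$(q)$ variables, and $\|x_i\|\le1$. We claim that for every such $P$ and every integer $a$ with $2\le a\le3\alpha$,

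$$D_a(P\|R)\lesssim a\nu^2\qquad\text{and}\qquad D_a(R\|P)\lesssim a\nu^2 .\tag{5}$$

The weak triangle inequality [14] states that

$$D_\alpha(P\|P')\le\tfrac{\alpha-1/2}{\alpha-1}D_{2\alpha}(P\|R)+D_{2\alpha-1}(R\|P').$$

Since Rényi divergence increases with the order, (5) with $a=\lceil2\alpha\rceil$ proves the theorem.

**The first inequality in (5).** Let $u_1,\dots,u_a$ be independent copies of $u$. Let $K_j$ be the number of records sampled for $u_j$, and put $s_j=u_1+\dots+u_j$. By telescoping,

$$V(z-s_a)+(a-1)V(z)-\sum_{j=1}^aV(z-u_j)=\sum_{j=2}^a\big[V(z-s_{j-1}-u_j)-V(z-s_{j-1})-V(z-u_j)+V(z)\big].$$

The two bounds on $\nabla V$ show that the $j$-th bracket is at most

$$\min\big\{\|s_{j-1}\|\|u_j\|/\sigma^2,\ 2\sqrt d\,\|u_j\|/\sigma\big\}.$$

Let $N=\sum_jK_j\sim\mathrm{Bin}(am,q)$. Since $\|u_j\|\le K_j$ and $\sum_{i<j}K_iK_j\le\binom N2$, the whole sum is at most $g(N)$, where

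$$g(s)=\min\Big\{\frac{s(s-1)}{2\sigma^2},\ \frac{2\sqrt d\,s}{\sigma}\Big\}.$$

Thus $R(z)^{1-a}\prod_jR(z-u_j)\le e^{g(N)}R(z-s_a)$. Taking expectations and integrating over $z$ gives

$$\int P^aR^{1-a}\le\mathbb E\,e^{g(N)}.$$

The following estimate, proved in Appendix A.3, now gives the first inequality in (5).

**Lemma 3.3.** *If $\sigma\ge\max\{1,72\,\sigma_{\rm floor}\}$ and $2\le a\le3\alpha$ is an integer, then $\log\mathbb E\,e^{g(N)}\lesssim a^2\nu^2$.*

**The second inequality in (5).** Let $\bar u=\mathbb Eu$. Then $\|\bar u\|\le qm$ and $\mathbb E\|u-\bar u\|^2\le qm$. Jensen's inequality and smoothness of $V$ give

$$P(z)\ge R(z-\bar u)\,e^{-qm/(2\sigma^2)}.$$

For real $\beta>1$, the point $z$ is the convex combination of $z+(\beta-1)\bar u$ and $z-\bar u$ with weights $1/\beta$ and $1-1/\beta$. Smoothness therefore also gives

$$-\beta V(z)+(\beta-1)V(z-\bar u)\le-V\big(z+(\beta-1)\bar u\big)+\frac{\beta(\beta-1)\|\bar u\|^2}{2\sigma^2}.$$

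Combining these bounds and using $\sigma\ge1$, we get

$$D_\beta(R\|P)\le\beta\nu^2/2+\nu/2.\tag{6}$$

If $a\nu\ge1$, take $\beta=a$ and we are done. Otherwise let $\beta=1/\nu>a$, and let $X=P/R$, viewed as a random variable under $R$. Define

$$f_a(x)=\frac{x^{1-a}-1+(a-1)(x-1)}{a(a-1)}.$$

We have $f_a(1)=f_a'(1)=0$ and $f_a''(x)=x^{-a-1}$. Hence $f_a\le f_\beta$ on $(0,1]$, and $f_a\le(x-1)^2/2$ on $[1,\infty)$.

By (6), $\mathbb EX^{1-\beta}\le e$, so $\mathbb Ef_\beta(X)\le(e-1)/(\beta(\beta-1))\le4\nu^2$. The first inequality in (5) at order $2$, together with $\nu\le1/2$, gives $\mathbb E(X-1)^2\lesssim\nu^2$. Consequently,

$$D_a(R\|P)\le\frac{\mathbb EX^{1-a}-1}{a-1}=a\,\mathbb Ef_a(X)\lesssim a\nu^2 .\qquad\square$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose also that $\alpha m\ge L$ and $b\ge L^2$. Then the least error of a $b$-batch $(m,\alpha,\tau)$-RGP mechanism is*

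$$\Theta\left(\min\left\{1,\ \frac1{\sqrt b}+\frac{\sqrt d}{b}\big(\sigma_{\rm full}+\sigma_{\rm floor}\big)\right\}\right).$$

*Proof.* Always releasing zero has error at most $1$. Apart from this cap, the two theorems differ only by the additive term $\sqrt d/b$. If $d\ge L^2$, then $\sigma_{\rm floor}\ge1$ absorbs it. Otherwise $d\le b$, and $1/\sqrt b$ absorbs it. □

## 4 APPLICATIONS

In this section, the assumptions of Theorem 3.1 are in force.

### 4.1 Subsampled Gaussian Mechanism

**Corollary 4.1.** *If $\alpha m\ge L$ and $d\ge\alpha mL$, then Poisson sampling with Gaussian noise of multiplier*

$$\sigma=C\Big(qm\sqrt{\alpha T/\tau}+\sqrt{\alpha m/L}\Big)$$

*is $(m,\alpha,\tau)$-RGP. Either this mechanism or the zero output has error within an absolute constant of the best $b$-batch $(m,\alpha,\tau)$-RGP mechanism.*

*Proof.* Here $\Lambda=L$ and $\sigma_{\rm floor}=\sqrt{M/L}\ge1$. Repeat the proof of Theorem 3.2 with $V(z)=\|z\|^2/(2\sigma^2)$. The bound on $\|\nabla V\|$ is used only for the second branch of $g$. Appendix A.3 shows that Lemma 3.3 holds without that branch when $\sigma^2\ge\max\{1,48M/L\}$. Compare the resulting error with Theorem 3.1. □

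Gaussian noise cannot benefit from a lower dimension. Compare the zero dataset with one containing $m$ copies of $e_1$, and keep only the event that all $m$ copies are sampled. As in [12, Eq. (12)], this gives

$$\tau\ge\frac{\alpha m^2}{2\sigma^2}-\frac{\alpha}{\alpha-1}\,m\log\frac1q .$$

So Gaussian noise needs $\sigma^2\ge\alpha m/(6L)$ in every dimension. For $d\le\alpha m$, the floor for mechanism (4) is only $\sqrt d/\Lambda$.

We can now measure the room left by the closed-form Gaussian bound of [12, Theorem 4.1]. With $K\sim\mathrm{Bin}(m,q)$, that bound is $\frac1{\alpha-1}\log\mathbb E\exp\big(\alpha(\alpha-1)K^2/(2\sigma^2)\big)$ per round. Suppose it is at most $\tau/T$. Jensen's inequality and the term $K=m$ give, respectively,

$$\sigma^2\ge\frac{\alpha T}{2\tau}\big(q^2m^2+q(1-q)m\big),\qquad\text{and, if } m\ge\alpha,\qquad\sigma^2\ge\frac{\alpha(\alpha-1)m}{4L}.$$

Compared with Corollary 4.1, the first term of the noise multiplier can shrink by a factor of order $(qm)^{-1/2}$ when $qm<1$. The second can shrink by a factor of order $\sqrt\alpha$. Exact Gaussian accounting [9, 16] already captures these savings numerically. Theorem 3.1 shows that, in the range of Corollary 4.1, only a constant factor in the error remains after that, whatever the sampler or the noise.

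In this range, the floor exceeds $\sigma_{\rm full}$ exactly when $q^2mTL<\tau$. It therefore matters for small batches and few rounds. For longer runs, the full-data term dominates it.

### 4.2 Rényi Versus Approximate Group Privacy

Recall that $(m,\epsilon,\delta)$-GP requires $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all events $O$ and all $m$-neighboring $D,D'$.

**Corollary 4.2.** *Let $m\ge2$, $n=m^2$, $b=m$, $T=1$ and $d=\lceil2m\log(e+m)\rceil$.*

1. *For all $\alpha\ge2$ and $\tau\le1$, every $b$-batch $(m,\alpha,\tau)$-RGP mechanism has error $\Omega(1)$.*
2. *An $(m,2,1)$-RGP mechanism that reads all records has error $O(\sqrt{\log m/m})$.*
3. *For $0<\delta\le1/2$, a $b$-batch $(m,1,\delta)$-GP mechanism has error $O\big(\sqrt{\log m/m}\,\log^{3/2}(1/\delta)\big)$.*

*Proof.* For (1), the mechanism is also $(m,2,1)$-RGP. At these parameters $\sqrt d\,\sigma_{\rm floor}/b\ge2$, so Theorem 3.1 applies.

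For (2), the mean has group sensitivity $2/m$. Add Gaussian noise of that standard deviation to each coordinate.

For (3), use Poisson sampling with $qm=1$. Except with probability $\delta/2$, at most $k=O(\log(1/\delta))$ of the changed records are sampled. For each such sample set, the two sums differ by at most $2k$. Gaussian noise with $\sigma=O(k\sqrt{\log(1/\delta)})$ makes them $(1,\delta/2)$-indistinguishable. Averaging over the sample set gives the guarantee, and the error is $O(b^{-1/2}+\sqrt d\,\sigma/b)$. □

Thus the intuition behind [12], that noise can scale with $qm$, holds in this example for approximate group privacy, up to logarithmic factors. Under RGP it fails for every mechanism with this batch size.

## 5 RELATED WORK

The closest works are [12] and the exact analyses in [9, 16]. Their tightness results concern a given mechanism, or the worst mechanism with given privacy parameters. Theorem 3.1 instead constrains the best mechanism with a given batch size.

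For individual privacy, it is known that subsampling stops amplifying Gaussian noise at high Rényi orders [3, 15, 18]. Ertan and van Dijk [7] bound the Gaussian noise multiplier of shuffled and Poisson DP-SGD from below. Dong and Özgür [6] study the best sampling scheme for DP-SGD. Our floor shows that, for groups and in high dimension, the obstruction at high orders persists under arbitrary noise and adaptive sampling.

Lower bounds that combine individual privacy with limited access to data also precede ours. Blocki et al. [2] use a problem based on one-way marginals to show that privacy and sublinear time can be incompatible. Menart and Nikolov [20] bound the number of gradient queries in private convex optimization, with a dependence on $\sqrt d$. To our knowledge, the joint dependence on group size, Rényi order, dimension and batch size obtained here is new.

Several of our tools are standard. Lemma 3.1 combines fingerprinting [4, 5] with the mutual-information bound for subgaussian variables [19]. Duplicating records to strengthen a privacy lower bound is an idea used by Steinke and Ullman [17], and the full-data term is proved in that way. Integer-order expansions of subsampled divergences appear in [1, 15]. Our noise is a radial form of Huber noise [10], with the tails of the $K$-norm mechanism [11]. The new steps are the planting argument of Lemma 3.2 and the matching analysis of this noise under group subsampling.

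## 6 CONCLUSION

For $b\le n/2$, $2\le\alpha\le d$ and $\tau\le1$, we proved a lower bound for subsampled mean estimation under RGP that covers all $b$-batch mechanisms. It is tight up to an absolute constant when $\alpha m\ge L$ and $b\ge L^2$. In that range, Poisson sampling is an optimal sampling scheme up to constants, and Gaussian noise is optimal once $d\ge\alpha mL$.

Our constants are large, so the results do not replace numerical accounting. They concern the accuracy of each round's estimate, and do not bound the loss of a final trained model. Sharp constants, and the exact logarithmic factors outside the tight range, remain open.

## REFERENCES

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. CCS, 2016.

[2] J. Blocki, H. Fichtenberger, E. Grigorescu, and T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. ITCS, 2025.

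[3] M. Bun, C. Dwork, G. Rothblum, and T. Steinke. Composable and versatile privacy via truncated CDP. STOC, 2018.

[4] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.

[5] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[6] A. Dong and A. Özgür. Less random, more private: What is the optimal subsampling scheme for DP-SGD? arXiv:2605.07072, 2026.

[7] M. B. Ertan and M. van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237, 2026.

[8] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. IEEE Transactions on Information Theory, 2014.

[9] A. Ganesh. Tight group-level DP guarantees for DP-SGD with sampling via mixture of Gaussians mechanisms. arXiv:2401.10294, 2024.

[10] R. A. Gowtham, G. Muthukrishnan, T. Tholeti, and S. Kalyani. Introducing the Huber mechanism for differentially private low-rank matrix completion. Preprint, 2022.

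[11] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.

[12] Y. Jiang, X. Luo, Y. Yang, and X. Xiao. Calibrating noise for group privacy in subsampled mechanisms. PVLDB 18; arXiv:2408.09943, 2024.

[13] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. Statistica Neerlandica, 1980.

[14] I. Mironov. Rényi differential privacy. CSF, 2017.

[15] I. Mironov, K. Talwar, and L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

[16] J. Schuchardt, M. Stoian, A. Kosmala, and S. Günnemann. Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867, 2024.

[17] T. Steinke and J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.

[18] Y.-X. Wang, B. Balle, and S. Kasiviswanathan. Subsampled Rényi differential privacy and analytical moments accountant. AISTATS, 2019.

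[19] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[20] M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. Preprint, 2025.

## A PROOFS

### A.1 Proof of Lemma 3.1

Let $\eta$ be the root-mean-square error in the statement, and assume it is finite. Put $F=Y/(rw)$ and $\Delta^2=\mathbb E\|F-p\|^2$. The average of the $v_i$ is within $r^{-1/2}$ of $p$ in root mean square, so

$$\Delta\le\frac{\eta}{rw}+r^{-1/2}.\tag{7}$$

Write $\theta=\sqrt d\,p$ and $G_j(\theta)=\mathbb E[F_j\mid\theta]$, which is a polynomial in $\theta$. Differentiating the product distribution of $v$ gives

$$(1-\theta_j^2)\,\partial_jG_j=\mathbb E\Big[F_j\sum_i(\sqrt d\,v_{ij}-\theta_j)\,\Big|\,\theta\Big].$$

Integrate by parts over $\theta_j\in[-1,1]$ and sum over $j$. This yields $\sum_i\mathbb E\langle F,v_i-p\rangle=2\,\mathbb E\langle F,p\rangle$. Since $\mathbb E\langle p,v_i-p\rangle=0$ and $\mathbb E\|p\|^2=1/3$,

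$$\sum_i\mathbb E\langle F-p,v_i-p\rangle\ge\frac23-\frac{2\Delta}{\sqrt3}.$$

Given $(p,v_{-i})$, Hoeffding's lemma shows that $v_i-p$ is subgaussian with variance proxy $1/d$ in every direction. Applying the Donsker–Varadhan inequality to the posterior of $v_i$ gives

$$\mathbb E\big\|\mathbb E[v_i-p\mid Y,p,v_{-i}]\big\|^2\le\frac{2h}d .$$

By Cauchy–Schwarz, $\mathbb E\langle F-p,v_i-p\rangle\le\Delta\sqrt{2h/d}$. Hence $\frac23\le\Delta\big(\frac2{\sqrt3}+r\sqrt{2h/d}\big)$, and so

$$\Delta\ge\min\Big\{0.28,\ \frac{0.23}{r}\sqrt{d/h}\Big\}.$$

Our choice of $r$ ensures $r^{-1/2}\le1/8$ and $r^{-1/2}\le\frac{0.1}r\sqrt{d/h}$. By (7), $\eta\ge\frac1{10}\min\{rw,\ w\sqrt{d/h}\}$. Finally,

$$rw\ge\min\Big\{\frac14,\ \frac{wd}{200h}\Big\}\ge\min\Big\{\frac14,\ 0.4\,w\sqrt{d/h}\Big\},$$

since $\sqrt{d/h}\ge80$. The lemma follows. □

### A.2 Second Moment of the Noise

By scaling, take $\sigma=1$, and let $\rho=\|Z\|$. Integration by parts against the vector field $\|z\|z$ gives

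$$\mathbb E\big[\rho^2\min\{\rho,\sqrt d\}\big]=(d+1)\,\mathbb E\rho.$$

Pointwise, $\rho^2\le d+\rho^2\min\{\rho,\sqrt d\}/\sqrt d$. Therefore $\mathbb E\rho^2\le d+2\sqrt{d\,\mathbb E\rho^2}$, which implies $\mathbb E\rho^2\le(1+\sqrt2)^2d\le6d$. □

### A.3 Proof of Lemma 3.3

We first show that every real $x$ with $e^2<x\le1/q$ satisfies

$$\min\Big\{\frac{qMx}{\log x},\ \frac d{\log^2x}\Big\}\le5\,\sigma_{\rm floor}^2.\tag{8}$$

The function $x/\log x$ is increasing in this range. So the first entry is at most $M/\log(1/q)\le2M/L\le2M/\Lambda$.

It remains to bound the minimum by $5d/\Lambda^2$. If $\log x\ge\Lambda/2$, the second entry is at most $4d/\Lambda^2$. Otherwise $\Lambda>4$ and $d/(qM)\ge e^\Lambda-e\ge e^\Lambda/2$. The first entry is then at most $qMx\le2de^{-\Lambda/2}\le5d/\Lambda^2$. This proves (8).

Let $\lambda=amq\le3qM$ and $y=\lambda^2/\sigma^2=a^2\nu^2$. Let $N'\sim\mathrm{Bin}(am-2,q)$. From $e^g\le1+ge^g$ and size-biasing the binomial twice,

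$$\mathbb Ee^{g(N)}\le1+\frac{\mathbb E\big[N(N-1)e^{g(N)}\big]}{2\sigma^2}\le1+\frac y2\,\mathbb Ee^{g(N'+2)}.\tag{9}$$

Put $\bar g(s)=\min\{s^2/(2\sigma^2),\,2\sqrt d\,s/\sigma\}$. This function is increasing, dominates $g$, and satisfies $\bar g(2s)\le4\bar g(s)$. Since $\sigma\ge1$, we have

$$g(s+2)\le\max\{\bar g(4),\bar g(2s)\}\le8+4\bar g(s).$$

We bound $4\bar g(s)$ in two ranges.

- If $s\le e^2\lambda$, then $4\bar g(s)\le2e^4y$.
- If $s=x\lambda$ with $e^2<x\le1/q$, then (8) and $\sigma^2\ge5120\,\sigma_{\rm floor}^2$ imply that $\sigma^2\ge8x\lambda/\log x$ or $\sigma^2\ge1024d/\log^2x$. In either case $4\bar g(s)\le\frac s4\log x$.

In the second range, $\Pr[N'=s]\le\lambda^s/s!\le(e/x)^s$. Hence

$$\Pr[N'=s]\,e^{4\bar g(s)}\le\exp\Big(s-\frac{3s}4\log x\Big)\le e^{-s/2}.$$

Summing over both ranges gives $\mathbb Ee^{g(N'+2)}\le e^8(e^{2e^4y}+2)$. By (9),

$$\mathbb Ee^{g(N)}\le1+Cye^{Cy}\le e^{2Cy},$$

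which proves the lemma.

For Gaussian noise, drop the second branches of $g$ and $\bar g$. The bound $qMx/\log x\le2M/L$ shows that $\sigma^2\ge48M/L$ implies $\sigma^2\ge8x\lambda/\log x$ throughout the second range. The rest of the proof is unchanged. □
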